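\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\eE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof that the Simplicial Condition Characterizes Novel Word Detection in Separable Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ding, Ishwar, Rohban and Saligrama states that the novel
words of a separable topic model can be detected consistently if and
only if the normalized topic correlation matrix is simplicial, and that
word co-occurrences and quadratic time then suffice. We give a short
proof. For sufficiency, we pass through the vocabulary once and delete
each word that lies in the convex hull of the other remaining words, as
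judged by a perceptron. The analysis rests on one invariant: the last
novel word of a topic is never deleted. It needs no solid angles, linear
programs or preliminary clustering, and Hoeffding's inequality is the
only result quoted. The proof gives an explicit sample bound and a
running time linear in the size of the corpus and quadratic in the size
of the vocabulary.
\end{abstract}

\section{Introduction}

A topic model with $W$ words and $K$ topics consists of a
column-stochastic $W\times K$ matrix $\bm\beta$ and a prior on the
probability vectors in $\mathbb{R}^K$. To produce a document, one draws
$\bm\theta$ from the prior and then draws $N$ tokens independently from
the distribution $\bm\beta\bm\theta$. The data $\mathbf{X}$ are the word
counts of $M$ independent documents. Write
\[
\mathbf{a}=\eE\bm\theta,\qquad
\mathbf{R}'=\diag(\mathbf{a})^{-1}\,\eE(\bm\theta\bm\theta^\top)\,
\diag(\mathbf{a})^{-1}.
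\]
As usual, every $a_k$ is positive, and $N\ge2$ so that co-occurrences
exist. We take $W>K\ge2$, since with a single topic every word that
occurs is novel.

\begin{condition}[Separability]
Let $I_k$ be the set of words $i$ for which $\beta_{ik}$ is the only
nonzero entry of row $i$. These are the novel words of topic $k$. The
matrix $\bm\beta$ is separable if no $I_k$ is empty.
\end{condition}

For a given prior, an algorithm is \emph{consistent} if, for every
separable $\bm\beta$, it returns exactly the novel words with
probability tending to one as $M\to\infty$ with $N$ fixed. Ding, Ishwar,
Rohban and Saligrama \cite[Lemmas 1 and 2]{source} characterized the
priors that admit such an algorithm by the simplicial condition of
Sec.~\ref{sec:sim}. They proved necessity and announced a
quadratic-time random projection algorithm for sufficiency, whose
analysis appeared in \cite{aistats,journal}.

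Table~\ref{tab:related} lists the closest methods that work without a
rank assumption. Each looks for the vertices of a polytope from noisy
data. One difficulty is that several novel words can share a vertex, so
that each lies in the convex hull of the other words. The methods of
\cite{AGM,source,aistats,journal} therefore set aside a neighborhood of
a word before testing it. The method of \cite{Gillis} builds the hull
greedily and tracks errors through successive projections. Exact
recovery under noise in \cite{AKZ} assumes that every vertex is
separated from the hull of all the other points, so repeated vertices
must be merged first.

\begin{table}[t]
\caption{Methods for finding novel words without a rank assumption.}
\label{tab:related}
\centering\small
\begin{tabular}{|c|p{3.7cm}|p{5.3cm}|}
\hline
{\bf Reference} & {\bf Method} & {\bf What the analysis must control}\\
\hline
\cite{AGM} & Linear programs & Neighborhoods, and distances to the hull
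of the points outside them\\
\hline
\cite{source,aistats,journal} & Random projections & Neighborhoods,
perturbed solid angles, and vote counts\\
\hline
\cite{Gillis} & Successive projections & Residuals after projection on
perturbed hulls\\
\hline
\cite{AKZ} & Hull growth by the triangle algorithm & Membership tests
and the vertices of the perturbed hull\\
\hline
Here & One pass of deletions & A perceptron sum and one invariant\\
\hline
\end{tabular}
\end{table}

Our observation is that repeated vertices need no special treatment if a
redundant word is deleted as soon as it is found. The novel words of a
topic then disappear one by one until the last is isolated. Every test
along the way concerns a point that is either exactly inside a hull or a
fixed distance away from it. A crude test is therefore enough, and
errors do not accumulate.

The ingredients are known. Discarding redundant generators is classical
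for exact data; see \cite{WW}. Our membership test is the perceptron in
its inner-product form \cite{ABR}, analyzed by Novikoff's argument
\cite{Novikoff}. Related iterative tests are used to compute hulls in
\cite{BHR,AKZ}, and, as we recall, \cite{AKZ} also uses them to prune
spurious vertices. The convex geometry of novel words and the normalized
co-occurrence matrix come from \cite{AGM,DDP}. Our contribution is to
combine these into the short sufficiency proof of Sec.~\ref{sec:alg}.
For necessity we keep the row exchange of \cite{source}. Our example is
smaller and also covers $W=K+1$, whereas the construction there needs
$K+2$ words.

\section{Simplicial Condition}
\label{sec:sim}

\begin{condition}[Simplicial condition \cite{AGM,source}]
Let $\gamma$ be the smallest Euclidean distance between a row of
$\mathbf{R}'$ and the convex hull of its other rows. The matrix
$\mathbf{R}'$ is simplicial if $\gamma>0$.
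\end{condition}

In both directions we regard the random variables $g_k=\theta_k/a_k$ as
vectors, with inner product $\langle u,v\rangle=\eE(uv)$ and norm
$\|\cdot\|$. Their Gram matrix is $\mathbf{R}'$. If $\lambda$ is its
largest eigenvalue and $|\cdot|$ is the Euclidean norm, then
\begin{equation}\label{eq:gram}
\Bigl\|\sum_k x_kg_k\Bigr\|^2=\mathbf{x}^\top\mathbf{R}'\mathbf{x}
\ \ge\ |\mathbf{R}'\mathbf{x}|^2/\lambda
\qquad(\mathbf{x}\in\mathbb{R}^K).
\end{equation}
We write $\mathbf{e}_k$ for the standard basis vectors. The next two
lemmas together form the theorem of \cite{source}.

\begin{lemma}[Necessity]\label{lem:nec}
If $\mathbf{R}'$ is not simplicial, there are two separable topic
matrices with different sets of novel words that give $\mathbf{X}$ the
same distribution for every $M$. Hence no algorithm is consistent.
\end{lemma}

\begin{proof}
After relabeling the topics, $\mathbf{R}'(\mathbf{e}_1-\mathbf{c})=0$
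for a probability vector $\mathbf{c}$ with $c_1=0$. By the equality in
\eqref{eq:gram}, $g_1=\sum_kc_kg_k$ almost surely. Fix $0<t<\min_ka_k$,
and let the first two rows of a $W\times K$ matrix $\mathbf{B}$ be
\[
\frac{a_1+t}{2}\,\mathbf{e}_1^\top
\qquad\text{and}\qquad
\frac{a_1-t}{2}\,\mathbf{e}_1^\top+t\,\mathbf{c}^\top .
\]
Divide the other $W-2\ge K-1$ rows into nonempty groups indexed by
$k=2,\dots,K$. The rows of group $k$ share the mass $a_k-tc_k>0$ equally
in column $k$ and are zero elsewhere.

Column $k$ of $\mathbf{B}$ sums to $a_k$ for every $k$. Thus
$\bm\beta=\mathbf{B}\diag(\mathbf{a})^{-1}$ is a separable topic matrix,
in which word 1 is novel and word 2 is not. The first two entries of
$\bm\beta\bm\theta$ differ by $t(g_1-\sum_kc_kg_k)$, which is zero almost
surely. Exchanging the first two rows of $\bm\beta$ therefore changes
the set of novel words and preserves the distribution of $\mathbf{X}$.
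\end{proof}

\begin{lemma}[Sufficiency]\label{lem:suf}
There is an algorithm that uses only empirical word co-occurrences, runs
in time $O(MN+W^2)$, and is consistent whenever $\mathbf{R}'$ is
simplicial. It also groups the novel words by topic, and it needs
neither $K$ nor any constant of the model as input.
\end{lemma}

We deduce this from the finite-sample bound of Lemma~\ref{lem:alg}
below. Running times count arithmetic operations, with documents given
as lists of tokens.

\section{Deletion Algorithm}
\label{sec:alg}

Let $\bm\beta$ be separable and $\mathbf{R}'$ simplicial. Word $i$ has
probability $p_i=(\bm\beta\mathbf{a})_i$. Words with $p_i=0$ are never
observed and are not novel, so word indices now range over those with
$p_i>0$. Represent word $i$ by the nonnegative random variable
\[
f_i=\frac{(\bm\beta\bm\theta)_i}{p_i}=\sum_k\pi_{ik}\,g_k,
\qquad \pi_{ik}=\frac{\beta_{ik}a_k}{p_i}.
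\]
This is a convex combination, and $\pi_{ik}=1$ exactly when $i\in I_k$.
Two distinct positions of a document hold the words $i$ and $j$,
respectively, with probability $Q_{ij}=p_ip_j\langle f_i,f_j\rangle$.
Co-occurrences thus estimate the inner products of the $f_i$.

Algorithm~\ref{alg:del} works with these estimates. Its inner loop is a
perceptron that tries to separate $f_i$ from the other remaining words.
Word $i$ is deleted if the perceptron uses up all $T$ updates.

\begin{algorithm}
\caption{Novel word detection by deletion}
\label{alg:del}
\begin{algorithmic}[1]
\Require the documents and a tolerance $\tau>0$
\Ensure the novel words, grouped by topic
\State From each document $m$, draw two tokens $u_m,v_m$ uniformly
without replacement
\State $\hat{\mathbf{Q}}\gets\frac1{2M}\sum_m
(\mathbf{e}_{u_m}\mathbf{e}_{v_m}^\top+\mathbf{e}_{v_m}\mathbf{e}_{u_m}^\top)$,
\quad $\hat p_i\gets\sum_j\hat Q_{ij}$, \quad $V\gets\{i:\hat p_i>0\}$
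\State $C_{ij}\gets\hat Q_{ij}/(\hat p_i\hat p_j)$ for $i,j\in V$
\State Write $G_i(j,l)=C_{jl}-C_{ji}-C_{il}+C_{ii}$
\Comment{evaluated when needed}
\State $S\gets V$, \quad $T\gets\lceil M/|V|^2\rceil$
\For{each $i\in V$ in turn}
  \State $\mathbf{y}\gets\mathbf{0}$, \quad $t\gets0$
  \While{$t<T$ and some $j\in S\setminus\{i\}$ has $y_j\le\tau t$}
    \State Take such a $j$ and add $G_i(j,l)$ to $y_l$ for all $l\in V$
    \State $t\gets t+1$
  \EndWhile
  \State {\bf if} $t=T$ {\bf then} delete $i$ from $S$
\EndFor
\State \Return the sets $\{j\in V:G_i(j,j)\le\tau\}$ for $i\in S$
\end{algorithmic}
\end{algorithm}

The guarantee involves the constants
\[
\eta=\min_ip_i,\qquad b=\max_k\max_{j\notin I_k}\pi_{jk}<1,\qquad
d=\frac{(1-b)^2\gamma^2}{\lambda}>0 .
\]
(We recall a constant of the form of $d$ from \cite{journal} and claim
no novelty for it.)

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg:del} runs in time $O(MN+W^2)$. If $0<\tau\le d/4$, it
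returns exactly the sets $I_1,\dots,I_K$, in some order, except with
probability at most
\begin{equation}\label{eq:fail}
4W^2\exp\bigl(-M\tau^2\eta^4/1152\bigr).
\end{equation}
\end{lemma}

Lemma~\ref{lem:suf} follows by taking $\tau=M^{-1/4}$, since then
$\tau\le d/4$ for large $M$ and \eqref{eq:fail} tends to zero.

\begin{proof}
Forming $\mathbf{C}$ costs $O(MN+W^2)$. Each round of the inner loop
costs $O(|V|)$, so the rest costs $O(|V|^2T)=O(M+W^2)$. Correctness
takes three steps.

\medskip\noindent\emph{Step 1: the gap.} For every topic $k$,
\begin{equation}\label{eq:gap}
\|h-g_k\|^2\ge d\qquad\text{for all }h\in\conv\{f_j:j\notin I_k\}.
\end{equation}
Indeed, $h=\sum_l\mu_lg_l$ for a probability vector $\bm\mu$ with
$\mu_k\le b$. Then
$\mathbf{e}_k-\bm\mu=(1-\mu_k)(\mathbf{e}_k-\mathbf{c})$ for a
probability vector $\mathbf{c}$ with $c_k=0$. Hence
$|\mathbf{R}'(\mathbf{e}_k-\bm\mu)|\ge(1-b)\gamma$, and \eqref{eq:gram}
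gives \eqref{eq:gap}.

Put $L=\max_i\|f_i\|^2$. Since $Q_{ii}\le p_i$, we have $L\le1/\eta$.
Since the $f_i$ are nonnegative, $\|f_j-f_i\|^2\le2L$. In particular
$d\le2L$ by \eqref{eq:gap}, so $\tau\eta\le1$. We may assume
$M\tau^2\eta^4\ge1$, as otherwise \eqref{eq:fail} exceeds one. Using
$|V|\le1/\eta$, we get
\begin{equation}\label{eq:T}
T\ge M\eta^2\ge(\tau\eta)^{-2}\ge(\tau\eta)^{-1}\ge L/\tau .
\end{equation}

\medskip\noindent\emph{Step 2: sampling error.} Each $\hat Q_{ij}$ and
each $\hat p_i$ is an average of $M$ independent variables in $[0,1]$,
with mean $Q_{ij}$ or $p_i$ respectively. By Hoeffding's inequality
\cite{Hoeffding}, such an average differs from its mean by more than $s$
with probability at most $2e^{-2Ms^2}$. Take $s=\tau\eta^2/48\le\eta/2$.
Outside an event of probability at most \eqref{eq:fail}, all of these
averages, of which there are at most $2W^2$, are within $s$ of their
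means. Assume this from now on.

Then every $\hat p_i\ge\eta/2$, so $V$ contains every word of positive
probability. The triples $(Q_{ij},p_i,p_j)$ and
$(\hat Q_{ij},\hat p_i,\hat p_j)$ both lie in the convex set
\[
\{(q,u,v):\ 0\le q\le\min(u,v),\ \ u,v\ge\eta/2\}.
\]
On this set each partial derivative of $q/(uv)$ is at most $4/\eta^2$ in
absolute value. Hence
$|C_{ij}-\langle f_i,f_j\rangle|\le12s/\eta^2=\tau/4$, and so
\begin{equation}\label{eq:G}
\bigl|G_i(j,l)-\langle f_j-f_i,\,f_l-f_i\rangle\bigr|\le\tau
\qquad\text{for all }i,j,l .
\end{equation}

\medskip\noindent\emph{Step 3: the invariant.} We show that $S$ always
meets every $I_k$. This holds at the start by separability. Suppose it
holds when the turn of word $i$ begins. Let $j_1,j_2,\dots$ be the words
taken by the inner loop, and put $z_t=\sum_{r\le t}(f_{j_r}-f_i)$, with
$z_0=0$. By \eqref{eq:G}, after $t$ updates,
\begin{equation}\label{eq:y}
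\bigl|y_l-\langle z_t,\,f_l-f_i\rangle\bigr|\le\tau t
\qquad\text{for all }l .
\end{equation}
There are two cases.

\begin{enumerate}
\item[(a)] \emph{If $S\setminus\{i\}$ still meets every $I_k$, then $i$
is deleted.} In this case $f_i$ is a convex combination of the $f_j$
with $j\in S\setminus\{i\}$. For each $t$, one of these words therefore
has $\langle z_t,f_j-f_i\rangle\le0$, and thus $y_j\le\tau t$ by
\eqref{eq:y}. So the loop reaches $t=T$.

\item[(b)] \emph{If $S\cap I_k=\{i\}$ for some $k$, then $i$ is kept.}
Suppose instead that the loop reaches $t=T$. The loop condition and
\eqref{eq:y} give $\langle z_t,f_{j_{t+1}}-f_i\rangle\le2\tau t$, so
\[
\|z_{t+1}\|^2\le\|z_t\|^2+4\tau t+2L\qquad(0\le t<T).
\]
Summing gives $\|z_T\|^2\le2\tau T(T-1)+2LT$. By \eqref{eq:T},
\[
\Bigl\|\frac1T\sum_{r\le T}f_{j_r}-g_k\Bigr\|^2
=\frac{\|z_T\|^2}{T^2}<2\tau+\frac{2L}{T}\le4\tau\le d .
\]
No $j_r$ lies in $I_k$, so this contradicts \eqref{eq:gap}.
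\end{enumerate}

Both cases preserve the invariant. Every surviving word fell under (b),
so the final $S$ consists of exactly one novel word from each topic. Let
$i$ be the survivor from $I_k$. Then $\|f_j-f_i\|^2$ is zero for
$j\in I_k$ and, by \eqref{eq:gap}, at least $4\tau$ for $j\notin I_k$.
By \eqref{eq:G}, the set returned for $i$ is $I_k$.
\end{proof}

\section{Discussion}

The proof also gives a quantitative statement of the kind announced in
\cite[Lemma 3]{source}. If $d$ is known, as is assumed of the
corresponding constant there, take $\tau=d/4$. The failure probability
is then at most $\delta$ once
\[
M\ \ge\ 18432\,\frac{\log(4W^2/\delta)}{d^2\eta^4}.
\]
This has the form of the first of the two sample size requirements in
that lemma. The second requirement, which involves solid angles, and
the requirement on the number $P$ of projections do not arise. The
comparison is one of form, because \cite{source} leaves its model
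constants unspecified. If every word has positive probability and
\eqref{eq:fail} is below one, then $M\ge\eta^{-2}\ge W^2$. Our running
time is then $O(MN)$, within the bound $O(MNP+WP+K^2)$ stated there. We
have replaced the random projection algorithm and make no claim about
that algorithm itself.

The number of updates $T$ is tied to $M$ only to avoid a second input.
Step 3 works for any $T\ge L/\tau$, and $L=\max_kR'_{kk}$ depends on the
prior alone. One can also make the algorithm deterministic by averaging
over all pairs of distinct positions in each document. The proof is
unchanged, and the running time becomes $O(MN^2+W^2)$. In either version
the pair counts can be collected at separate sites and added, although
this may require sending up to $W^2$ counts from each site.

\end{document}
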